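# Learning Mixtures of Centered Gaussians in Fixed-Parameter Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Several latent-variable problems, including Gaussian subspace clustering and mixed linear regression, amount to learning a mixture of $k$ Gaussians in $\mathbb R^d$ that are *centered* and differ only in their covariances. With arbitrary means, statistical query algorithms need $d^{\Omega(k)}$ resources. Anderson et al. [ABB+24] showed that centered mixtures avoid this barrier if their components are very well separated, at a cost triply exponential in the inverse of the smallest weight $\alpha$. Without separation, the exponent of $d$ in all known general bounds grows with $k$. We show that learning centered mixtures is fixed-parameter tractable. Our algorithm (1) recovers every component to total variation error $\epsilon$ in time $d^{O(1)}(k/\alpha\epsilon)^{O(k^2)}$, with no separation; (2) allows arbitrary covariances, including singular ones; (3) lowers the cost of clustering from triply to singly exponential; and (4) learns every centered mixture, whatever its weights, in time $d^{O(1)}f(k,\epsilon)$.

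## 1 Introduction

Data often come from several groups that share a mean and differ in how they vary around it. In subspace clustering, each group spans its own subspace. In mixed linear regression with centered Gaussian inputs, the regression vector, input distribution and noise level of a group are all encoded in the covariance of the input-output pair. Both are instances of the model
$$\mathcal M=\sum_{i=1}^k p_i\,\mathcal N(0,\Sigma_i).$$

General Gaussian mixtures can be learned in polynomial time for each fixed $k$ [MV10, BS10], but the degree of the polynomial in $d$ grows with $k$. For statistical query algorithms this growth is unavoidable [DKS17]. The hard instances, however, need components with different means.

We ask whether *every* centered mixture can be learned in time $d^{O(1)}f(k,\epsilon)$, with an exponent of $d$ that is an absolute constant. We show that it can.

### 1.1 Our Results

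**Theorem 1 (Informal).** *Let $\mathcal M$ be a mixture of $k$ centered Gaussians in $\mathbb R^d$ with arbitrary covariances. If all weights are at least $\alpha$, then $\mathcal M$ and each of its components can be learned to total variation error $\epsilon$ with $d^{O(1)}(k/\alpha\epsilon)^{O(k^2)}$ samples and time. With no assumption on the weights, $\mathcal M$ can be learned with $d^{O(1)}(1/\epsilon)^{(2k)^{O(k)}}$ samples and time.*

For recovering components, the exponent of $1/\epsilon$ must grow with $k$ even when $d=1$ [HK18]. Theorem 1 shows that this cost need not enter the exponent of the dimension.

### 1.2 Comparison to Prior Work

For unrestricted Gaussian mixtures, [BDJ+22] use $d^{O(k)}$ samples for fixed $k$ and $\epsilon$. Chen and Kalavasis [CK26] estimate the density from $(Cdk)^{O(k)}\epsilon^{-2}$ samples in nearly the same time. The latter bound is better than ours in $k$ and $\epsilon$, but it keeps $k$ in the exponent of $d$. To our knowledge, every earlier algorithm for centered mixtures with a constant exponent of $d$ needs one of the following assumptions.

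1. **Separation.** The closest work is [ABB+24]. It clusters centered mixtures in time $d^{O(1)}\exp(\exp(\exp(\tilde O(\alpha^{-2}))))$, provided that the overlap of every two components is below a sufficiently small function of $\alpha$. It also tolerates a dimension-independent fraction of outliers.
2. **Genericity.** The algorithm of [GHK15] runs in polynomial time when the covariances are randomly perturbed and $d=\Omega(k^2)$.
3. **Regression structure.** Li and Liang [LL18] handle noiseless mixed regression with separated regression vectors and well-conditioned inputs. Their cost contains the condition number raised to the power $O(k^2)$. For standard Gaussian inputs, quasi-polynomial [DK20] and polynomial [CQW27] algorithms are known.

**Our improvement over prior work.** We need none of these assumptions. Components may overlap almost completely, and the cost does not depend on their condition numbers. For separated mixtures, we cluster with 1% error in time $d^{O(1)}\alpha^{-O(k^2)}$ as soon as the pairwise overlaps are at most $1/(300k)$. Our core algorithm also tolerates a dimension-independent fraction of outliers, at a cost polylogarithmic in the condition number.

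### 1.3 Techniques and Organization

We add Gaussian noise to the data until all components look alike, and then withdraw it slowly. Throughout, we keep at most $k$ matrices that approximate the noisy covariances. This reduces learning to a local problem: given rough estimates of all components, improve them.

To solve the local problem, we whiten by one estimate and suppress the components that are large at its scale. The fourth Hermite moment of what remains is a sum of squares. Two spectral decompositions of it give a space of matrices, of dimension independent of $d$, that nearly contains all the unknown corrections. Products of matrices from this space nearly span all the higher moments we need, so those can be estimated without paying $d^{\Omega(k)}$. We read off the corrections by evaluating the moments at a random complex point.

Several ingredients have precedents. Warm starts along a decreasing noise level appear in [GKL24], and shrinking lists of candidates in [DK20]. For regression from batches, [JSK+23] clip other components at the scale of the current estimate and recompute a subspace in each round, using a moment to which all components contribute nonnegatively. The first step of our subspace argument is a quantitative form of [ABB+24, Proposition 2.4], and [BDJ+22] also separate low-rank from spread-out covariance differences. Compressed high-order moments are used in [LL22, DK24]. Univariate polynomials are used to cancel unwanted terms in [LL18] and to compare mixing measures in [WY20].

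Section 2 states the results and Section 3 describes the algorithm. The appendices contain the proofs.

## 2 Problem Formulation and Main Results

### 2.1 Problem Formulation

The learner knows an upper bound $k$ on the number of components and receives independent samples from $\mathcal M=\sum_i p_i\mathcal N(0,\Sigma_i)$. We count operations on real numbers. Arithmetic, elementary functions, and uniform or Gaussian draws have unit cost, and eigendecompositions have polynomial cost.

### 2.2 Notation

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\varphi_A$ for the density of $\mathcal N(0,A)$. The operator $\mathrm{Sym}$ averages a tensor over all permutations of its modes. A symmetric tensor $E$ of order $n$ defines the polynomial $E(u)=\langle E,u^{\otimes n}\rangle$, with no conjugation when $u$ is complex. In particular, $\Delta(u)=u^\top\Delta u$ for a matrix $\Delta$. All implicit constants are absolute.

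We measure the error between positive definite matrices by
$$\rho(A,B)=\|\log(A^{-1/2}BA^{-1/2})\|_F .$$
For singular matrices with the same range, $\rho$ is computed on that range. It is infinite when the ranges differ. If $\rho(A,B)\le\epsilon$, then $e^{-\epsilon}A\preceq B\preceq e^\epsilon A$ and the two Gaussians are within total variation (TV) distance $\epsilon$, by Lemma 7.

A list *$\epsilon$-matches* a family of matrices if it is no longer than the family, and every matrix in either one is within $\rho$-distance $\epsilon$ of a matrix in the other.

### 2.3 Data Distributions

The $\Sigma_i$ are arbitrary positive semidefinite matrices. Where $\alpha$ appears, it is a known lower bound on the weights. Throughout, $\epsilon\in(0,1/4]$ and
$$K=k/(\alpha\epsilon).$$

### 2.4 Main Results

#### 2.4.1 Estimating the components

**Theorem 2.** *If all weights are at least $\alpha$, there is an algorithm that uses $d^{O(1)}K^{O(k^2)}$ samples and time and, with probability at least $0.9$, returns a list that $\epsilon$-matches $\{\Sigma_i\}$.*

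**Corollary 3 (Clustering).** *Suppose also that every two components have TV distance at least $1-\gamma$, where $\gamma\le1/4$. At the same cost we obtain a classifier that, up to relabeling, errs with probability at most $k(\gamma+2\epsilon)$ on each component. If the ranges of the $\Sigma_i$ are distinct, they are recovered exactly and the error probability is zero.*

**Corollary 4 (Mixed regression).** *Suppose that with probability $p_i\ge\alpha$ a sample is $x\sim\mathcal N(0,G_i)$, $y=w_i\cdot x+\mathcal N(0,\sigma_i^2)$, with arbitrary $G_i,w_i,\sigma_i$. At the same cost we obtain at most $k$ vectors that include, for each $i$, a vector $\hat w$ with $(\hat w-w_i)^\top G_i(\hat w-w_i)\le3\epsilon\sigma_i^2$.*

#### 2.4.2 Learning the mixture

**Theorem 5.** *There is an algorithm that, for every centered mixture $\mathcal M$ with at most $k$ components, uses $d^{O(1)}(1/\epsilon)^{(2k)^{O(k)}}$ samples and time and returns a centered mixture with at most $k$ components. With probability at least $0.9$, the output is within TV distance $\epsilon$ of $\mathcal M$. If all weights are at least $\alpha$, the cost is $d^{O(1)}K^{O(k^2)}$.*

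## 3 Algorithm for recovering covariances

The core algorithm is given a bound $\Lambda$ on the covariances and a resolution $\lambda$. Appendix H removes both, as well as the weight bound.

**Theorem 6.** *There is an absolute constant $c_0$ for which the following holds with $\beta=K^{-c_0k}$. Suppose $p_i\ge\alpha$ and $\Sigma_i\preceq\Lambda I$ for all $i$, and let $0<\lambda\le\Lambda$. Given samples from any distribution within TV distance $\beta$ of $\mathcal M$, Algorithm 1 returns, with probability at least $1-\delta$, a list that $\epsilon$-matches $\{\Sigma_i+\lambda I\}$. It uses $\mathrm{poly}(d,\log(2\Lambda/\lambda),\log(2/\delta))\,K^{O(k^2)}$ samples and time.*

**Algorithm 1: MainAlgorithm**

1. Set $t_0=4\sqrt d\,\Lambda$, $N=\lceil4\sqrt d\ln(t_0/\lambda)\rceil$, and $\mathcal L=\{t_0I\}$.
2. For $r=1,\dots,N$:
   - Set $t_r=\max\{\lambda,t_0e^{-r/(4\sqrt d)}\}$. Add independent $\mathcal N(0,t_rI)$ noise to every sample drawn in this round.
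   - For each $A\in\mathcal L$:
     - Run Localize to obtain a matrix $Q$ and a source of filtered samples.
     - Run SubEst to obtain a space of matrices $\mathcal V$.
     - Run MomEst to obtain moment estimates $\hat T_0,\dots,\hat T_{2k}$.
     - Run Decode with $a=\alpha/2$ and $\eta=\epsilon/200$.
     - For each returned $\Gamma$ with $\|\Gamma\|\le3/4$, propose $A^{1/2}((I+\Gamma)^{-1}-Q)^{-1}A^{1/2}$.
   - Replace $\mathcal L$ by a maximal set of proposals with pairwise $\rho$-distances above $\epsilon/2$.
3. Return $\mathcal L$.

Every estimate uses fresh samples.

**Annealing.** Write $S_i=\Sigma_i+t_rI$. Between rounds, each $S_i$ moves by at most $1/4$ in $\rho$. The previous list therefore contains a matrix within $1/2$ of every $S_i$.

**Localization.** Fix $A\in\mathcal L$ and whiten so that $A=I$. A likelihood test removes the components far from $A$. The rest may still have huge variance in a few directions, which the list reveals. We damp these directions by Gaussian rejection sampling. Up to a small error, the surviving samples follow a centered mixture $\sum_jq_j\mathcal N(0,I+\Delta_j)$, with $\|\Delta_j\|_F$ bounded independently of $d$ (Appendix C).

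**Subspace estimation.** The normalized Hermite moments of this mixture are the polynomials
$$T_m(u)=\sum_jq_j\,\Delta_j(u)^m .$$
The polynomial $T_2$ is a sum of squares, which would fail with nonzero means. We use this to find a small space $\mathcal V$ that nearly contains the $\Delta_j$ (Appendix D).

**Moment estimation.** Each $T_m$ is close to the span of the $m$-fold products of elements of $\mathcal V$. We estimate only its projection on that span (Appendix E).

**Decoding.** At a random complex $u$, the numbers $\Delta_j(u)$ tell distant matrices apart. A linear combination of the Hessians $\nabla^2T_m(u)$ then isolates any one group of nearby matrices. We search over the $2k$ coefficients of this combination and test each candidate against the moments (Appendix F). Every accepted candidate is near a true component, so pruning leaves at most $k$ matrices and errors do not accumulate across rounds (Appendix G).

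## 4 Conclusion

Centered Gaussian mixtures can be learned in time that is a fixed polynomial in the dimension, whatever their covariances and however much their components overlap. Two quantitative questions remain. One is whether the exponent $O(k^2)$ in Theorem 2 can be lowered to $O(k)$. The other is whether Theorem 5 holds with a singly exponential dependence on $k$ for arbitrary weights.

## References

[ABB+24] P. Anderson, M. Bafna, R.-D. Buhai, P. Kothari, D. Steurer. Dimension reduction via sum-of-squares and improved clustering algorithms for non-spherical mixtures. arXiv:2411.12438, version of June 2026.

[BDJ+22] A. Bakshi, I. Diakonikolas, H. Jia, D. Kane, P. Kothari, S. Vempala. Robustly learning mixtures of $k$ arbitrary Gaussians. STOC 2022.

[Bha07] R. Bhatia. *Positive Definite Matrices*. Princeton, 2007.

[BS10] M. Belkin, K. Sinha. Polynomial learning of distribution families. FOCS 2010.

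[CK26] Chen, Kalavasis. Density estimation for Gaussian mixtures, 2026; bound as quoted in [CQW27, Table 1]. See also *Learning Gaussian mixture models using PSD density fitting*, arXiv:2612.38154.

[CKS24] S. Chen, V. Kontonis, K. Shah. Learning general Gaussian mixtures with efficient score matching. Preprint, 2024.

[CQW27] Y. Cao, H. Qi, H. Wang. Learning mixtures of linear regressions in polynomial time. arXiv:2612.50967.

[CW01] A. Carbery, J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. Math. Res. Lett., 2001.

[DK20] I. Diakonikolas, D. Kane. Small covers for near-zero sets of polynomials and learning latent variable models. FOCS 2020.

[DK24] I. Diakonikolas, D. Kane. Implicit high-order moment tensor estimation and learning latent variable models. Preprint, 2024.

[DKK+17] I. Diakonikolas, G. Kamath, D. Kane, J. Li, A. Moitra, A. Stewart. Being robust (in high dimensions) can be practical. ICML 2017.

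[DKS17] I. Diakonikolas, D. Kane, A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. FOCS 2017.

[DL01] L. Devroye, G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.

[GHK15] R. Ge, Q. Huang, S. Kakade. Learning mixtures of Gaussians in high dimensions. STOC 2015.

[GKL24] K. Gatmiry, J. Kelner, H. Lee. Learning mixtures of Gaussians using diffusion models. Preprint, 2024.

[HK18] P. Heinrich, J. Kahn. Strong identifiability and optimal minimax rates for finite mixture estimation. Ann. Statist., 2018.

[JSK+23] A. Jain, R. Sen, W. Kong, A. Das, A. Orlitsky. Linear regression using heterogeneous data batches. arXiv:2309.01973.

[LL18] Y. Li, Y. Liang. Learning mixtures of linear regressions with nearly optimal complexity. COLT 2018.

[LL22] A. Liu, J. Li. Clustering mixtures with almost optimal separation in polynomial time. STOC 2022.

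[LM21] A. Liu, A. Moitra. Settling the robust learnability of mixtures of Gaussians. STOC 2021.

[MV10] A. Moitra, G. Valiant. Settling the polynomial learnability of mixtures of Gaussians. FOCS 2010.

[NP12] I. Nourdin, G. Peccati. *Normal Approximations with Malliavin Calculus*. Cambridge, 2012.

[SCV18] J. Steinhardt, M. Charikar, G. Valiant. Resilience: a criterion for learning in the presence of arbitrary outliers. ITCS 2018.

[VW04] S. Vempala, G. Wang. A spectral algorithm for learning mixture models. JCSS, 2004.

[WY20] Y. Wu, P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. Ann. Statist., 2020.

## A Other related work

**Spherical and well-conditioned mixtures.** For spherical components, projecting on the span of the means reduces the dimension to $k$ [VW04]. For well-conditioned components with arbitrary means, [CKS24] give an algorithm based on score matching, whose exponent of $d$ depends on $k$ and $\epsilon$.

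**Robust learning.** Dimension-free identifiability from Hermite moments underlies [LM21, BDJ+22]. Those algorithms estimate full tensors whose order grows with $k$. We store no full tensor of order above four.

## B Properties of the Distance

The function $\rho$ is the geodesic distance for the Riemannian metric $\|X^{-1/2}\,dX\,X^{-1/2}\|_F$ on positive definite matrices [Bha07, Chapter 6]. It satisfies the triangle inequality and is invariant under congruence and inversion.

**Lemma 7.** *Let $A,B,S$ be positive definite.*

1. *If $\rho(A,B)\le s$, then $e^{-s}A\preceq B\preceq e^sA$ and $\mathrm{TV}(\varphi_A,\varphi_B)\le s$.*
2. *If $A,B\succeq cI$, then $\rho(A,B)\le\|A-B\|_F/c$.*
3. *If $\rho(S,A)\le1/2$ and $\rho(A,B)\ge L$, then $\Pr_{x\sim\varphi_S}[\varphi_B(x)\ge\varphi_A(x)]\le2e^{-L/8}$.*

*Proof.* Let $e^{x_1},\dots,e^{x_d}$ be the eigenvalues of $A^{-1}B$, so that $\rho(A,B)^2=\sum_l x_l^2$. The semidefinite bounds in item 1 follow at once. Direct integration gives
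$$h:=\int\sqrt{\varphi_A\varphi_B}=\prod_l\cosh(x_l/2)^{-1/2}.$$
Since $\cosh y\le e^{y^2/2}$, we have $\mathrm{TV}^2\le1-h^2\le\rho(A,B)^2/8$. Item 2 follows by bounding the length of the straight segment from $A$ to $B$.

For item 3, comparing power series shows that $\cosh y\cosh y'\ge\cosh\sqrt{y^2+y'^2}$. Thus $h\le\cosh(L/2)^{-1/2}\le\sqrt2e^{-L/4}$. The event in question has probability at most $h$ under $\varphi_A$.

Let $s_l$ be the eigenvalues of $A^{-1}S$. Then $\sum_l(s_l-1)^2\le(e^{1/2}-1)^2<1/2$, so
$$\int\varphi_S^2/\varphi_A=\prod_l\big(1-(s_l-1)^2\big)^{-1/2}\le\sqrt2 .$$
By Cauchy–Schwarz, the event has probability at most $(\sqrt2h)^{1/2}\le2e^{-L/8}$ under $\varphi_S$. ∎

## C Localization

Set
$$L=\lceil8\ln(2k/\beta)\rceil,\qquad \ell=k^3L^2,\qquad R=30\ell^2 .$$
For the chosen $A\in\mathcal L$ and any matrix $B$, write $\tilde B=A^{-1/2}BA^{-1/2}$.

**Algorithm 2: Localize**

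1. Join two members of $\mathcal L$ when their distance is at most $L$. Let $\mathcal C$ be the connected component of $A$.
2. Let $U$ be the span of the eigenvectors with eigenvalue above $e$ of all $\tilde B$, $B\in\mathcal C$. Set $Q=P_U/(10\ell)$, where $P_U$ is the projection on $U$.
3. Given a sample $x$, discard it unless the $B\in\mathcal L$ that maximizes $\varphi_B(x)$ lies in $\mathcal C$.
4. Set $z=A^{-1/2}x$. Output $z$ with probability $e^{-z^\top Qz/2}$, and discard it otherwise.

**Theorem 8.** *Suppose $|\mathcal L|\le k$, each $S_i$ is assigned some $A_i\in\mathcal L$ with $\rho(S_i,A_i)\le1/2$, and the input law is within TV distance $\beta$ of $\sum_ip_i\mathcal N(0,S_i)$. For $j\in J:=\{j:A_j\in\mathcal C\}$, define*
$$\Delta_j=(\tilde S_j^{-1}+Q)^{-1}-I,\qquad q_j=p_j\det(I+Q\tilde S_j)^{-1/2}.$$

1. *The output law is within TV distance $2\beta$ of the ideal law, which draws from $\mathcal N(0,I+\Delta_j)$ with probability $q_j$ for each $j\in J$ and discards otherwise.*
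2. *For every $j\in J$, $\|\Delta_j\|_F\le R$.*
3. *If $A_j=A$, then $q_j\ge\alpha/2$ and $\|\Delta_j\|\le0.65$.*

*Proof.* By Lemma 7(3), a sample from $\mathcal N(0,S_i)$ has its maximizer outside the connected component of $A_i$ with probability at most $2ke^{-L/8}\le\beta$. Up to this error and the input error, step 3 keeps exactly the components in $J$. Multiplying $p_j\varphi_{\tilde S_j}(z)$ by $e^{-z^\top Qz/2}$ gives $q_j\varphi_{I+\Delta_j}(z)$. This proves item 1.

Each $B\in\mathcal C$ has $\rho(I,\tilde B)\le(k-1)L$, so at most $k^2L^2$ eigenvalues of $\tilde B$ exceed $e$. Hence $\dim U\le\ell$ and $\|Q\|\le\operatorname{Tr}Q\le1/10$.

For $j\in J$ we have $\tilde S_j\preceq e^{1/2}\tilde A_j\preceq5I+sP_U$ for some finite $s\ge0$. Therefore $\tilde S_j^{-1}\succeq(I-P_U)/5$, and so $I+\Delta_j\preceq10\ell I$. Also $\rho(I,\tilde S_j)\le kL\le\sqrt\ell$, and
$$\rho(\tilde S_j,I+\Delta_j)=\|\log(I+\tilde S_j^{1/2}Q\tilde S_j^{1/2})\|_F\le\sqrt\ell\,\ln(1+e^{kL})\le2\ell .$$
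Thus $\rho(I,I+\Delta_j)\le3\ell$. Applying $|x-1|\le\max(1,x)|\ln x|$ to the eigenvalues of $I+\Delta_j$ proves item 2.

If $A_j=A$, the spectrum of $\tilde S_j$ lies in $[e^{-1/2},e^{1/2}]$. Then $q_j\ge p_je^{-\operatorname{Tr}(Q\tilde S_j)/2}\ge\alpha/2$. The spectrum of $I+\Delta_j$ lies in $[(e^{1/2}+0.1)^{-1},e^{1/2}]\subset[0.57,1.65]$, which proves item 3. ∎

## D Subspace Estimation

Appendices D and E work under the conclusions of Theorem 8. Define
$$T_m=\sum_{j\in J}q_j\,\mathrm{Sym}(\Delta_j^{\otimes m}),\qquad 0\le m\le2k .$$

### D.1 Estimating projections of the moments

We use the following result, with its confidence amplified by repetition.

**Fact (Robust mean estimation [DKK+17, SCV18]).** *Let $P$ be a distribution on $\mathbb R^D$ with covariance at most $s^2I$, and let $\beta$ be below an absolute constant. Given $s$, $\beta$, and $\mathrm{poly}(D,1/\beta)\log(2/\delta')$ samples from a distribution within TV distance $2\beta$ of $P$, a polynomial-time algorithm estimates the mean of $P$ to Euclidean error $C_1s\sqrt\beta$ with probability at least $1-\delta'$. Here $C_1\ge1$ is absolute.*

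The Hermite tensors $H_n$ are defined by $e^{u\cdot z-\|u\|^2/2}=\sum_n\langle H_n(z),u^{\otimes n}\rangle/n!$. Let $Y_m=H_{2m}(z)/(2m-1)!!$ when Localize outputs $z$, and let $Y_m=0$ when it discards.

**Lemma 9.** *Under the ideal law, for $m\le2k$, the tensor $Y_m$ has mean $T_m$ and covariance at most $(32kR)^{4k}I$.*

*Proof.* For $z\sim\mathcal N(0,I+\Delta)$, the generating function has expectation $e^{\Delta(u)/2}$. Hence
$$\mathbb E H_{2m}(z)=(2m-1)!!\,\mathrm{Sym}(\Delta^{\otimes m}),$$
which gives the mean.

Let $E$ be a symmetric tensor of order $n\ge1$ with $\|E\|_F=1$. The product formula [NP12, Theorem 2.7.10] states that
$$\langle E,H_n\rangle^2=\sum_{s=0}^n s!\binom ns^2\langle E\otimes_sE,H_{2n-2s}\rangle ,$$
where $\otimes_s$ contracts $s$ pairs of modes. By Cauchy–Schwarz, $\|E\otimes_sE\|_F\le1$. When $\|\Delta\|_F\le R$, taking expectations gives
$$\mathbb E\langle E,H_n\rangle^2\le\sum_s\binom ns^2n^s(2nR)^{n-s}\le(8nR)^n .$$
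Take $n=2m\le4k$ and average over the components. The case $m=0$ is immediate. ∎

Consequently, the projection of $T_m$ on any fixed subspace can be estimated to Frobenius error
$$\zeta:=C_1(32kR)^{2k}\sqrt\beta ,$$
provided we can compute the projection of $Y_m$. Appendix G checks that $\zeta\le1$.

### D.2 The subspace

**Algorithm 3: SubEst**

1. Compute a symmetric tensor $\hat T$ with $\|\hat T-T_2\|_F\le\zeta$, by robust mean estimation in dimension at most $d^4$.
2. View $\hat T$ as a $d\times d^3$ matrix. Let $W$ be the span of its left singular vectors with singular value above $\zeta$.
3. View $\hat T$ as an operator on symmetric matrices. Let $\mathcal V'$ be the span of its eigenvectors with eigenvalue above $\zeta$ in absolute value.
4. Return $\mathcal V=\mathcal V'+\{\text{symmetric matrices with range in }W\}$.

**Theorem 10.** *If step 1 succeeds, then $\dim\mathcal V\le2(2R^2/\zeta)^4$ and*
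$$\sum_jq_j\|\Delta_j-\Pi_{\mathcal V}\Delta_j\|_F\le4kR\,\zeta^{1/8},$$
*where $\Pi_{\mathcal V}$ is the orthogonal projection on $\mathcal V$.*

*Proof.* Since $\|\hat T\|_F\le2R^2$, both $W$ and $\mathcal V'$ have dimension at most $(2R^2/\zeta)^2$. This gives the dimension bound.

We first control the spectral norm of $\Delta_j$ outside $W$. For unit vectors $w\perp W$ and $v$, we have $|\langle T_2,w\otimes w\otimes v\otimes v\rangle|\le2\zeta$, and
$$3\langle T_2,w\otimes w\otimes v\otimes v\rangle=\sum_jq_j\big[\Delta_j(w)\Delta_j(v)+2(w^\top\Delta_jv)^2\big].$$
Taking $v=w$ gives $\sum_jq_j\Delta_j(w)^2\le2\zeta$. For general $v$, Cauchy–Schwarz then gives $|\sum_jq_j\Delta_j(w)\Delta_j(v)|\le R\sqrt{2\zeta}$. Hence
$$\sum_jq_j(w^\top\Delta_jv)^2\le3\zeta+R\sqrt{\zeta/2}\le4R\sqrt\zeta .$$
Let $P$ be the projection on $W^\perp$. All terms are nonnegative, so maximizing one term at a time gives $q_j\|\Delta_jP\|^2\le4R\sqrt\zeta$. In particular,
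$$q_j\|\Delta_jP\|\le2R\,\zeta^{1/4}. \tag{1}$$

Now take a symmetric $B\perp\mathcal V$ with $\|B\|_F=1$. Since $B\perp\mathcal V'$, we have $|\langle T_2,B\otimes B\rangle|\le2\zeta$. Moreover,
$$3\langle T_2,B\otimes B\rangle=\sum_jq_j\big[\langle\Delta_j,B\rangle^2+2\langle B,\Delta_jB\Delta_j\rangle\big].$$
Since $(I-P)B(I-P)=0$, we can write $B=PB+(I-P)BP$. Therefore $\|\Delta_jB\Delta_j\|_F\le2R\|\Delta_jP\|$, and (1) yields
$$\sum_jq_j\langle\Delta_j,B\rangle^2\le6\zeta+8kR^2\zeta^{1/4}\le16kR^2\zeta^{1/4}.$$
Choosing $B$ proportional to $\Delta_j-\Pi_{\mathcal V}\Delta_j$ gives
$$\sqrt{q_j}\,\|\Delta_j-\Pi_{\mathcal V}\Delta_j\|_F\le4\sqrt k\,R\,\zeta^{1/8}.$$
Multiply by $\sqrt{q_j}$, sum over $j$, and use $\sum_j\sqrt{q_j}\le\sqrt k$. ∎

## E Moment Estimation

Let $\mathcal P_m$ be the span of the tensors $\mathrm{Sym}(B_1\otimes\cdots\otimes B_m)$, where the $B_l$ range over a basis of $\mathcal V$, and let $\mathcal P_0=\mathbb R$. For each $m\le2k$, MomEst applies robust mean estimation to the projection of $Y_m$ on $\mathcal P_m$ and calls the result $\hat T_m$.

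**Theorem 11.** *If Theorem 10 applies and these estimation calls succeed, then for all $m\le2k$,*
$$\|\hat T_m-T_m\|_F\le\xi:=9k^2R^{2k}\zeta^{1/8}.$$
*Computing the $\hat T_m$, and evaluating $\hat T_m(u)$ or $\nabla^2\hat T_m(u)$ at a point, costs $\mathrm{poly}(d,1/\beta,\log(2/\delta'))\,(kR/\zeta)^{O(k)}$.*

*Proof.* Replacing one tensor factor at a time gives
$$\|\Delta_j^{\otimes m}-(\Pi_{\mathcal V}\Delta_j)^{\otimes m}\|_F\le mR^{m-1}\|\Delta_j-\Pi_{\mathcal V}\Delta_j\|_F .$$
Symmetrization does not increase the norm. By Theorem 10, $T_m$ is therefore within $8k^2R^{2k}\zeta^{1/8}$ of $\mathcal P_m$. Estimating the projection adds error at most $\zeta$.

We store an element of $\mathcal P_m$ by its coefficients in the $(kR/\zeta)^{O(k)}$ spanning tensors. The inner product of two spanning tensors is an average, over $(2m)!$ permutations, of products of traces of matrix products.

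The tensor $H_{2m}(z)$ is a signed sum over partial matchings of its modes, with $I$ on each matched pair and $z$ on each unmatched mode. Its inner product with a spanning tensor is thus a sum of $(2k)^{O(k)}$ products of terms $\operatorname{Tr}(B_{l_1}\cdots B_{l_s})$ and $z^\top B_{l_1}\cdots B_{l_s}z$.

Each of these inner products costs $(2k)^{O(k)}d^{O(1)}$. Diagonalizing the Gram matrix gives orthonormal coordinates on $\mathcal P_m$, in which we run the estimator. Finally, $\hat T_m(u)$ is an explicit combination of products $B_1(u)\cdots B_m(u)$, so its value and Hessian can be computed directly. ∎

## F Decoding the Moments

**Theorem 12.** *There is an absolute constant $c_1$ for which the following holds. Let $T_m=\sum_jq_j\mathrm{Sym}(\Delta_j^{\otimes m})$ have at most $k$ terms, with real symmetric $\Delta_j$, $\|\Delta_j\|_F\le R$, $R\ge1$, $q_j\ge0$ and $\sum_jq_j\le1$. Let $a,\eta\in(0,1/2]$ and $Z=kR/(a\eta)$. Suppose that*
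$$\|\hat T_m-T_m\|_F\le\xi\le Z^{-c_1k}\qquad\text{for all } m\le2k .$$
*With probability at least $1-\delta'$, Decode returns a list such that, in Frobenius norm:*

1. *every $\Delta_j$ with $q_j\ge a$ is within $\eta$ of a member;*
2. *every member is within $\eta$ of some $\Delta_j$.*

*It uses $Z^{O(k^2)}\mathrm{poly}(d,\log(2/\delta'))$ operations and evaluations of the $\hat T_m$ and their Hessians.*

### F.1 Random evaluation and interpolation

Let $u=(g'+\mathrm ig'')/\sqrt2$, where $g',g''$ are independent standard Gaussian vectors in $\mathbb R^d$. Distinct monomials in $u$ are orthogonal, and $\mathbb E|u_1|^{2n}=n!$. Hence every symmetric tensor $E$ of order $n$ satisfies
$$\mathbb E|E(u)|^2=n!\,\|E\|_F^2,\qquad \mathbb E\|\nabla^2E(u)\|_F^2\le n^2\,n!\,\|E\|_F^2 . \tag{2}$$
For real $u$, additional trace terms would make these bounds depend on $d$.

The Carbery–Wright inequality [CW01] states that $\Pr[|f|<\theta(\mathbb Ef^2)^{1/2}]=O(\sqrt\theta)$ for every real quadratic polynomial $f$ of Gaussian variables. For real symmetric $\Delta$, the polynomial $f=\operatorname{Re}\Delta(u)$ has $\mathbb Ef^2=\|\Delta\|_F^2$. We can therefore fix $\theta=\Theta(k^{-4})$, with $\theta\le1$, such that
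$$\Pr\big[\,|\Delta(u)|<\theta\|\Delta\|_F\,\big]\le1/(100k^2). \tag{3}$$

Write $X_j=\Delta_j(u)$, $R_1=20kR$ and $F=(100kR)^{4k}$. Call $u$ *typical* if, for all $i,j$ and all $m\le2k$:

- $|X_j|\le R_1$ and $|X_i-X_j|\ge\theta\|\Delta_i-\Delta_j\|_F$;
- $|(\hat T_m-T_m)(u)|\le F\xi$ and $\|\nabla^2(\hat T_m-T_m)(u)\|_F\le F\xi$;
- $\|\nabla^2\hat T_m(u)\|_F\le F$.

By (2), (3), Markov's inequality and $\|\hat T_m\|_F\le2R^{2k}$, a random $u$ is typical with probability at least $0.97$.

**Lemma 13.** *Let $x_1,\dots,x_n\in\mathbb C$, with repetitions allowed, have modulus at most $R_1$. Suppose they are divided into two classes, and points in different classes are at least $g$ apart, where $0<g\le1$. Then some polynomial $h$ of degree less than $n$ equals $1$ on the first class, equals $0$ on the second, and has $h'=0$ at every repeated point. The absolute values of its coefficients sum to at most $n(4R_1/g)^n$.*

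*Proof.* Let $f$ be $1$ near the first class and $0$ near the second. Take its Hermite interpolant in Newton form,
$$h(x)=\sum_{l=1}^nf[x_1,\dots,x_l]\prod_{i<l}(x-x_i).$$
A divided difference on $l\ge2$ points of one class vanishes. If both classes occur, apply the divided-difference recursion to two points from different classes. By induction, every divided difference on $l$ points has modulus at most $(2/g)^{l-1}$. The absolute coefficients of the $l$-th product sum to at most $(2R_1)^{l-1}$. ∎

### F.2 The subroutine

Set
$$g=\frac{\theta\eta}{4k},\qquad \eta_1=\frac g{100},\qquad g_1=\frac{\theta\eta_1}{2k},$$
$$N_1=\frac{2k}a\Big(\frac{4R_1}{g_1}\Big)^{2k},\qquad N_2=2k\Big(\frac{4R_1}g\Big)^{2k},\qquad \omega=\frac a{8N_2}.$$
The numbers $F,N_1,N_2,1/\omega$ and $1/\eta_1$ are all $Z^{O(k)}$. We choose $c_1$ so that $N_1F\xi\le\eta_1/2$ and $F\xi\le\omega/2$.

A *grid measure* is a measure $\sum_{l=1}^kb_l\delta_{x_l}$ with $b_l\in[0,1]$ and $|x_l|\le R_1$, where $b_l$, $\operatorname{Re}x_l$ and $\operatorname{Im}x_l$ are multiples of $\omega/(10kR_1^{2k})$. There are $Z^{O(k^2)}$ grid measures.

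**Algorithm 4: Decode**

1. Draw $u$. For all $(z_1,\dots,z_{2k})$ on the complex grid of spacing $\eta_1/(8kF)$ with $|z_m|\le N_1+1$, form the candidate
$$\Gamma=\operatorname{Re}\ \tfrac12\sum_{m=1}^{2k}z_m\nabla^2\hat T_m(u).$$
Repeat for $O(\log(2/\delta'))$ independent draws of $u$.
2. For each candidate $\Gamma$, run the following trial with a fresh $u$. Accept if some grid measure satisfies both conditions:
   - $|\sum_lb_lx_l^m-\hat T_m(u)|\le\omega$ for all $0\le m<2k$;
   - for some $l$, $b_l\ge a/2$ and $|x_l-\Gamma(u)|\le g$.
3. Return the candidates accepted in a majority of $O(k^2\log Z+\log(2/\delta'))$ independent trials.

### F.3 Proof of Theorem 12

**Good candidates exist.** With probability at least $1-\delta'/2$, some $u$ in step 1 is typical. Fix it, and fix $j$ with $q_j\ge a$. Join $i$ and $i'$ when $|X_i-X_{i'}|<g_1$, and let $C$ be the connected component of $j$. By typicality, every $i\in C$ has
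$$\|\Delta_i-\Delta_j\|_F\le kg_1/\theta=\eta_1/2 .$$

List every $X_i$ twice and apply Lemma 13 with gap $g_1$, taking the points indexed by $C$ as the first class. Put $q_C=\sum_{i\in C}q_i\ge a$, and let $p(x)=\sum_{m=1}^{2k}z_mx^m$ satisfy $p'=h/q_C$. Then $\sum_m|z_m|\le N_1$. By the chain rule,
$$\tfrac12\sum_mz_m\nabla^2T_m(u)=\sum_iq_i\big[p'(X_i)\Delta_i+2p''(X_i)\Delta_iuu^\top\Delta_i\big]=\frac1{q_C}\sum_{i\in C}q_i\Delta_i .$$
The right side is real and lies within $\eta_1/2$ of $\Delta_j$. Replacing $T_m$ by $\hat T_m$ changes the left side by at most $N_1F\xi/2\le\eta_1/4$. Rounding the $z_m$ to the grid changes it by at most $\eta_1/8$. So some candidate is within $\eta_1$ of $\Delta_j$.

**Good candidates pass.** Suppose $\|\Gamma-\Delta_j\|_F\le\eta_1$ and $q_j\ge a$. By (2), with probability at least $0.9$ the fresh $u$ is typical and $|\Gamma(u)-X_j|\le g/2$.

The measure $\nu=\sum_iq_i\delta_{X_i}$ has moments $T_m(u)$. Round its weights and the coordinates of its atoms toward zero to obtain a grid measure. Each moment changes by at most $\omega/2$, each atom moves by at most $g/2$, and each weight changes by at most $a/2$. Since $F\xi\le\omega/2$, the trial accepts.

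**Bad candidates fail.** Suppose $\|\Gamma-\Delta_i\|_F>\eta$ for all $i$. By (3), with probability at least $0.9$ the fresh $u$ is typical and $|\Gamma(u)-X_i|\ge\theta\eta=4kg$ for all $i$. Assume that on this event a grid measure $\nu'$ and its atom $x_l$ cause acceptance.

Among the at most $2k$ atoms of $\nu$ and $\nu'$, join those less than $g$ apart. The connected component of $x_l$ lies within $2kg$ of $\Gamma(u)$, so it contains no $X_i$. Apply Lemma 13 with this component as the first class. We obtain $h$ of degree less than $2k$ with
$$\int h\,d\nu'\ge a/2,\qquad \int h\,d\nu=0 .$$
The moments of $\nu$ and $\nu'$ below degree $2k$ differ by at most $3\omega/2$. So the two integrals differ by at most $3N_2\omega/2<a/2$, a contradiction.

Each trial thus decides correctly with probability at least $0.9$ in both cases. A Chernoff bound and a union bound over the $Z^{O(k^2)}\log(2/\delta')$ candidates give both claims. The cost follows from the sizes of the two grids. ∎

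## G Final Estimation Guarantees

*Proof of Theorem 6.*

**Choice of $c_0$.** Since $k\le K$, we have $L=O(c_0K^2)$ and $R=(c_0K)^{O(1)}$. With $a=\alpha/2$ and $\eta=\epsilon/200$, we also have $Z=400KR=(c_0K)^{O(1)}$. The definitions of $\zeta$ and $\xi$ give
$$\xi Z^{c_1k}\le(c_0K)^{c_2k}\,K^{-c_0k/16},$$
where $c_2$ does not depend on $c_0$. As $K\ge4$, a large enough absolute $c_0$ makes the right side at most $1$. Theorem 12 then applies, and $\zeta\le1$.

**The invariant.** Give each call to the mean estimator or to Decode failure probability $\delta'=\delta/(Nk(2k+3))$, and assume that all calls succeed. We show that after round $r$, the list $\epsilon$-matches $\{\Sigma_i+t_rI\}$.

Initially $\rho(t_0I,\Sigma_i+t_0I)\le\sqrt d\Lambda/t_0=1/4$. In each round,
$$\rho(\Sigma_i+t_{r-1}I,\ \Sigma_i+t_rI)\le\sqrt d\,\ln(t_{r-1}/t_r)\le1/4 .$$
By induction, round $r$ therefore starts with at most $k$ matrices, and each $S_i=\Sigma_i+t_rI$ is within $1/2$ of some member $A_i$. Theorems 8, 10, 11 and 12 apply to each $A\in\mathcal L$.

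**Every proposal is accurate.** Let $\Gamma$ be returned for $A$, with $\|\Gamma\|\le3/4$. By Theorem 12, $\|\Gamma-\Delta_j\|_F\le\eta$ for some $j\in J$. The spectra of $I+\Gamma$ and $I+\Delta_j$ lie in $[1/4,7/4]$ and $[1/5,9/5]$ respectively. Their inverses thus differ by at most $20\eta$ in Frobenius norm.

Both $(I+\Gamma)^{-1}-Q$ and $(I+\Delta_j)^{-1}-Q=\tilde S_j^{-1}$ are at least $0.45I$. By Lemma 7(2) and the invariances of $\rho$, the proposal is within $45\eta\le\epsilon/4$ of $S_j$.

**Every component is proposed.** In the call with $A=A_i$, Theorem 8 gives $q_i\ge a$ and $\|\Delta_i\|\le0.65$. Decode returns some $\Gamma$ within $\eta$ of $\Delta_i$, and this $\Gamma$ has norm at most $3/4$. By the previous calculation, its proposal is within $\epsilon/4$ of $S_i$.

**Pruning.** Two retained proposals cannot both be within $\epsilon/4$ of the same $S_j$. So the new list has at most as many members as there are components. By maximality, every $S_i$ is within $3\epsilon/4$ of a member. This proves the invariant, and $t_N=\lambda$.

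**Cost.** We have $R,Z=K^{O(1)}$ and $1/\beta,1/\zeta=K^{O(k)}$. Each of the at most $Nk$ passes through the inner loop therefore costs $\mathrm{poly}(d,\log(2/\delta'))K^{O(k^2)}$. ∎

## H Removing the Additional Assumptions

### H.1 Arbitrary weights

Define $\alpha_0=\epsilon/k$ and $\alpha_{l+1}=(\alpha_l\epsilon/k)^{c_0k}/k$. Then $1/\alpha_k\le(1/\epsilon)^{(2k)^{O(k)}}$.

**Lemma 14.** *Suppose that $\Sigma_i\preceq\Lambda I$ for every component of weight at least $\alpha_k$. Run Algorithm 1 with $\alpha=\alpha_l$ for $l=0,\dots,k$. Drop any run that exceeds its time bound or returns more than $k$ matrices, and pool the remaining lists. With probability at least $1-\delta$, the pool contains a matrix within $\epsilon$ of $\Sigma_i+\lambda I$ for every $i$ with $p_i\ge\epsilon/k$.*

*Proof.* One of the $k+1$ intervals $[\alpha_{l+1},\alpha_l)$ contains no weight. For this $l$, the components lighter than $\alpha_l$ have total weight at most $k\alpha_{l+1}$. This is the value of $\beta$ allowed by Theorem 6 with $\alpha=\alpha_l$. Apply that theorem to the renormalized mixture of the other components. ∎

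### H.2 Arbitrary covariances

We whiten the data and, if a component is extremely thin in some direction, split the mixture along that direction, as in [MV10]. The cost of Theorem 6 is only polylogarithmic in $1/\lambda$. We can therefore make the splits so accurate that, with high probability, no sample is misrouted.

We treat two cases together.

- **Case I.** All weights are at least $\alpha$. Set $a=a_0=\alpha$ and $f=K^{O(k^2)}$. Let Base be Algorithm 1.
- **Case II.** The weights are arbitrary. Set $a=\epsilon/k$, $a_0=\alpha_k$ and $f=(1/\epsilon)^{(2k)^{O(k)}}$. Let Base be the procedure of Lemma 14.

In both cases $f\ge k/(a_0\epsilon)$ bounds the dimension-free factor in the cost of Base. Set $b=Ck^2\ln(df)$ for a large constant $C$.

**Algorithm 5: Split (one node of the recursion)**

1. Let $G$ be the empirical second moment of $n_0=\Theta((d+k)/a_0)$ samples. If $G=0$, return $\{0\}$. Otherwise map each later sample $x$ to $z=G^{-1/2}x\in\operatorname{range}(G)$, using the pseudoinverse.
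2. Run Base on $z$ with $\Lambda=4/a_0$, $\lambda=e^{-9b}$ and $\delta=1/(1000k)$.
3. For each returned $A$, let $v$ be a unit eigenvector for its smallest eigenvalue. Estimate $\Pr[|v\cdot z|\le e^{-3b}]$ to within $a/4$.
4. If some estimate is at least $a/2$, take its $v$ and draw $y$ uniformly from $[b,2b]$. Create two children, and route samples to them according to whether $|v\cdot z|\le e^{-y}$.
5. Otherwise return the matrices $G^{1/2}AG^{1/2}$.

Each node draws $n=(dbf)^{O(1)}$ fresh samples from $\mathcal M$ and uses those routed to it. A node that receives too few is abandoned. We process at most $2k$ nodes and pool the outputs of the leaves.

**Lemma 15.** *With probability at least $0.95$, the pool contains a matrix within $2\epsilon$ of each $\Sigma_i$ with $p_i\ge a$. In Case I, the pool $2\epsilon$-matches $\{\Sigma_i\}$. The total cost is $(df)^{O(1)}$.*

*Proof.* We analyze an idealized process in which each split routes a sample according to whether the standard deviation of its component along $v$ is at most $e^{-y}$. Every node then sees an exact submixture, and relative weights only increase. At a given node, each of the following fails with probability at most $1/(1000k)$.

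- If the node contains a component with $p_i\ge a$, it receives enough samples.
- Every component of relative weight at least $a_0$ satisfies $\Sigma_i\preceq(4/a_0)G$. Indeed, it supplies at least $a_0n_0/2$ samples in step 1, and their empirical covariance is at least $\Sigma_i/2$.
- Every sample in step 1 has the form $\Sigma_j^{1/2}h$ with $\|h\|^2\le B:=1000kdn_0$.
- Base succeeds.
- All estimates in step 3 are accurate.

Assume these events. For large $C$ we have $e^b\ge\max\{B,4/a,\sqrt d/\epsilon\}$.

*Splits are nontrivial.* Let $s_j$ be the standard deviation of $v\cdot z$ under component $j$. If step 4 applies, then $\Pr[|v\cdot z|\le e^{-3b}]\ge a/4$. Bounding the Gaussian density shows that some $s_j\le4e^{-3b}/a\le e^{-2b}$.

The whitened samples of step 1 have second moment $1$ along $v$, so one of them has $|v\cdot z|\ge1$. Its component has $s_j\ge B^{-1/2}>e^{-b}$. Both children thus contain a component, and the tree has at most $2k-1$ nodes.

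*Splits are accurate.* Let $w=\ln(2000k^2n)$. Since $w=O(\ln(dbf))$, a large $C$ ensures $b\ge2000k^2w$. Except with probability $2kw/b\le1/(1000k)$, no $s_j$ is within a factor $e^w$ of $e^{-y}$. Then the real and idealized rules disagree on a sample with probability at most $e^{-w}$. They agree on all of the at most $2kn$ samples, except with probability $1/(1000k)$.

*Leaves are accurate.* Consider a leaf and a component of relative weight at least $a$. If $G=0$, its covariance is $0$. Otherwise let $\Sigma$ be its whitened covariance, let $A$ be a returned matrix within $\epsilon$ of $\Sigma+\lambda I$, and let $v$ be the eigenvector chosen for $A$.

Suppose that $\lambda_{\min}(\Sigma)\le e^{-8b}$. Then
$$v^\top\Sigma v\le e^{2\epsilon}\big(\lambda_{\min}(\Sigma)+\lambda\big)\le4e^{-8b}.$$
By Chebyshev's inequality, $\Pr[|v\cdot z|\le e^{-3b}]\ge3a/4$, so the node would have split. Hence $\lambda_{\min}(\Sigma)>e^{-8b}$, and
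$$\rho(\Sigma,\Sigma+\lambda I)\le\sqrt d\,e^{-b}\le\epsilon .$$
The original covariance has its range inside that of $G$, so undoing the whitening gives error at most $2\epsilon$. In Case I this holds for every component of the leaf, and the matching property follows from Theorem 6.

A union bound over the nodes and events completes the proof. ∎

Theorem 2 is Case I with $\epsilon/2$ in place of $\epsilon$.

### H.3 Proofs of Theorem 5 and the corollaries

To compare singular Gaussians from a finite list, we take densities with respect to the sum of the Lebesgue measures on their distinct ranges. A point is attributed to the range of smallest dimension that contains it, which is unique almost everywhere. These densities can be computed in polynomial time.

*Proof of Theorem 5.* Lemma 15 gives a pool of $O(k^3)$ matrices. Form all mixtures of at most $k$ of them whose weights are multiples of $1/\lceil k/\epsilon\rceil$. There are $(k/\epsilon)^{O(k)}$ such hypotheses. One is within $O(\epsilon)$ of $\mathcal M$: drop the components lighter than $\epsilon/k$, replace the others by their estimates, and round the weights.

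Given $H$ hypotheses that can be sampled and whose densities can be compared, the Scheffé tournament [DL01, Chapter 6] uses $O(\epsilon^{-2}\log(2H))$ samples and polynomial time. With probability at least $0.99$, it returns a hypothesis whose TV error is at most nine times the best error plus $O(\epsilon)$. Apply it and rescale $\epsilon$. ∎

*Proof of Corollary 3.* Let $A_i$ be a member of the list from Theorem 2 within $\epsilon$ of $\Sigma_i$. Since $2\epsilon<1-\gamma$, the $A_i$ are distinct, so they form the whole list. Assign each point to the member with the largest density there. For $j\ne i$,
$$\Pr_{\varphi_{A_i}}[\varphi_{A_j}\ge\varphi_{A_i}]\le1-\mathrm{TV}(\varphi_{A_i},\varphi_{A_j})\le\gamma+2\epsilon .$$
Sum over $j$, and add $\epsilon$ to pass from $A_i$ to $\Sigma_i$.

Since $\rho(A_i,\Sigma_i)$ is finite, the two matrices have the same range. When the ranges are distinct, the smallest one that contains a sample is almost surely that of its own component. ∎

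*Proof of Corollary 4.* Under component $i$, the pair $(x,y)$ is a centered Gaussian with some covariance $\Sigma_i$. For $v=(-w,1)$,
$$v^\top\Sigma_iv=\sigma_i^2+(w-w_i)^\top G_i(w-w_i).$$
For each $A$ in the list from Theorem 2, output a minimizer $\hat w$ of $v^\top Av$ over $w$. If $\rho(A,\Sigma_i)\le\epsilon$, then $\hat v=(-\hat w,1)$ satisfies $\hat v^\top\Sigma_i\hat v\le e^{2\epsilon}\sigma_i^2$. The claim follows because $e^{2\epsilon}-1\le3\epsilon$ for $\epsilon\le1/4$. ∎
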